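# Ameso Optimization: the Trade-off Between Accuracy and Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ameso($C$) function satisfies the discrete midpoint inequality up to an additive constant $C$. We study the cost of minimizing such a function to within an additive error $E$, when it is given by an evaluation oracle on an Ameso set $D\subseteq\{0,\dots,N\}^n$. For $E<C$, about two thirds of $D$ must be evaluated in the worst case. For every $E>C$ we give a randomized algorithm that runs in time $(E/(E-C))^{O(n)}\,\mathrm{poly}(n,N)$ in the unit-cost model, whatever the size of the function values. For $E\ge 2C$ this is $2^{O(nC/E)}\,\mathrm{poly}(n,N)$, and we prove that the exponent is optimal up to a constant factor once $N\ge 12E/C$. Thus, when $n\le N\le\mathrm{poly}(n)$, the error attainable in polynomial time has exact order $nC/\log n$. We apply the algorithm to exact minimization, and to bounded functions on boxes with arbitrarily long or continuous sides.

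**Keywords:** discrete midpoint convexity, approximate convexity, oracle complexity, Metropolis walk

## 1. Introduction

This paper studies how the cost of Ameso optimization depends on the accuracy required. The class was introduced by Chen, Kanavetas and Katehakis [3]. It consists of the problems of minimizing $f$ over a set $D\subseteq\mathbb Z^n$ that is closed under rounded midpoints, where

$$f(y)+f(z)+C\ \ge\ f\Big(\Big\lceil\frac{y+z}2\Big\rceil\Big)+f\Big(\Big\lfloor\frac{y+z}2\Big\rfloor\Big)\qquad(y,z\in D).\tag{1}$$

For $C=0$ these are the L$^\natural$-convex problems, which can be solved in polynomial time [10, 11]. The constant $C$ is meant to admit costs with rounding effects, such as the knapsack cost in [3], while still avoiding complete enumeration. The Ameso Recursive Procedure (ARP) of [3] works on boxes and can skip points. However, it has no worst-case advantage over enumeration: for $C>0$ it evaluates a constant function everywhere. How much tractability survives the relaxation was therefore left open.

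We answer this question for randomized algorithms with an evaluation oracle and $D\subseteq\{0,\dots,N\}^n$.

- An error $E<C$ requires $\frac23|D|-1$ evaluations on every domain (Theorem 2).
- Every error $E>C$ can be attained in time $(E/(E-C))^{O(n)}\mathrm{poly}(n,N)$. For $E\ge2C$ this is $2^{O(nC/E)}\mathrm{poly}(n,N)$ (Theorem 1).
- If $E\ge C$ and $N\ge12E/C$, then $\frac23e^{nC/(13E)}-1$ evaluations are required in the worst case (Theorem 3).

For example, on $\{0,\dots,N\}^n$ the error $0.99C$ costs order $(N+1)^n$, the error $1.01C$ costs at most $2^{O(n)}\mathrm{poly}(N)$, and the error $nC/\log n$ costs $\mathrm{poly}(n,N)$. For $N\ge n$, the error $o(nC/\log n)$ cannot be attained with $\mathrm{poly}(n)$ evaluations.

The closest earlier work concerns two neighboring settings. On $\{0,1\}^n$, condition (1) is additive approximate submodularity. There Chierichetti, Dasgupta and Kumar [4] obtain error $O(n^2C)$ in polynomial time, using only the local instances of (1). El Halabi and Jegelka [6] obtain error $O(n\Delta)$ for a function within $\Delta$ of a submodular one.

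On a convex body, Belloni, Liang, Narayanan and Rakhlin [2], following Applegate and Kannan [1], use a random walk to obtain error $O(n\Delta)$ for a function within $\Delta$ of a convex one. Li and Risteski [9] show that at high accuracy the factor $n$ is necessary up to logarithms. Our Theorem 3 uses their idea of hiding a random direction of descent, with an explicit lattice construction that loses no logarithm.

These algorithms do not yield Theorem 1. An Ameso function can be arbitrarily far from every L$^\natural$-convex function, and its Lovász extension can rise by order $C\log n$ along the segment to a minimizer (Examples 1 and 2). The main new step is to replace that segment by a polygonal path on which the rise, together with a charge for lost volume, is at most $55C$ in every dimension. We then bound the hitting time of a Metropolis walk. This last part combines canonical paths [5, 8] with an idea of Zhang, Liang and Charikar [14], who bound hitting times by pushing mass along a vector field used only in the analysis.

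Section 2 sets up the model. Section 2.1 gives the convexity properties of the Lovász extension, Section 2.2 constructs the paths, Section 2.3 presents the algorithm, and Section 2.4 proves the lower bounds. Section 3 contains two applications, and Section 4 lists the conclusions and the remaining questions.

## 2. The Complexity of the Ameso($C$) Optimization Problem

**Definition 1** ([3]). A set $D\subseteq\mathbb Z^n$ is an *Ameso set* if it contains $\lceil(y+z)/2\rceil$ and $\lfloor(y+z)/2\rfloor$ whenever it contains $y$ and $z$. If also $f:D\to\mathbb R$ satisfies (1), then $(D,f)$ is an *Ameso($C$) pair*. All Ameso sets below are finite and nonempty.

**Definition 2.** Let $f^*=\min_Df$. An algorithm *attains error* $E$ if, on every admissible input, it returns $y\in D$ with $f(y)\le f^*+E$ with probability at least $2/3$.

**Notation.** Functions of one variable, including rounding and the addition of a scalar, act on vectors coordinatewise. Each $x\in\mathbb R^n$ is given an extra coordinate $x_0=0$.

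We use two known facts.

**Fact A** ([11, Chapter 5]). The Ameso sets, which are the finite L$^\natural$-convex sets, are exactly the nonempty sets of integer solutions of systems

$$x_i-x_j\le b_{ij}\qquad(0\le i,j\le n,\ i\ne j),\qquad b_{ij}\in\mathbb Z.\tag{2}$$

**Fact B** ([7], [11, Chapters 7 and 10], [13]). Let $(D,\psi)$ be an Ameso(0) pair, with $D\subseteq\{0,\dots,N\}^n$ given by (2) and $\psi=+\infty$ off $D$. Then $(y_0,\dots,y_n)\mapsto\psi(y_1-y_0,\dots,y_n-y_0)$ is submodular on $\mathbb Z^{n+1}$, and $\psi$ can be minimized exactly in time $\mathrm{poly}(n,N)$.

The input consists of $C>0$, the error $E$, an oracle for $f$, and a system (2) describing $D\subseteq\{0,\dots,N\}^n$. We may assume $N\ge2$. Evaluations, random draws and operations on real numbers, including comparison and rounding, each take unit time.

### 2.1 Relation Between the Lovász Extension and Convexity

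Let $P$ be the set of real solutions of (2). If $x\in P$ and $0\le u<1$, then $\lfloor x+u\rfloor$ satisfies (2), and its mean over uniform $u$ is $x$. Hence $P$ is the convex hull of $D$.

**Definition 3.** The *Lovász extension* of $f$ is

$$F(x)=\int_0^1f(\lfloor x+u\rfloor)\,du\qquad(x\in P).$$

This is a weighted average of at most $n+1$ values of $f$. Computing $F(x)$ therefore produces a point $y\in D$ with $f(y)\le F(x)$. The numbers $\lfloor x_i+u\rfloor$ and $\lfloor x_i'+u\rfloor$ differ with probability at most $|x_i-x_i'|$. So if $\max f-\min f\le B$, then

$$|F(x)-F(x')|\le nB\,\|x-x'\|_\infty.\tag{3}$$

The following examples show what cannot be expected of $f$ and $F$.

**Example 1.** The function $|y_1+y_2|$, which appears in [10], is Ameso(2) on $\{-N,\dots,N\}^2$. It violates submodularity by $4N$ at the pair $(N,-N)$, $(-N,N)$. Its uniform distance from every L$^\natural$-convex function is thus at least $N$.

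**Example 2.** Let $r\ge2$. Take integer variables $0\le y_{ij}\le r$, for $0\le i\le r$ and $0\le j<r$, subject to $y_{i-1,j}\le y_{ij}$ and $y_{rj}=y_{0j}+1$. Each column $j$ then jumps at exactly one position $i$. Let $p(y)$ be the distribution of this position over the columns, and let $f(y)=H(p(y))$ be its entropy in bits. The map $p$ is linear, $H$ is concave, and $2H(\frac{p+p'}2)\le H(p)+H(p')+2$. Hence $f$ is Ameso(2).

Put $x_{ij}=i/r$ and $w_{ij}=j+\lfloor i/r\rfloor$. Then $F(x)=f(w)=f^*=0$. The point $z=(1-\frac1r)x+\frac1rw$ has $z_{ij}=z_{i0}+j/r$ and $z_{ij}-z_{i-1,j}<2/r$. So at most two columns of $\lfloor z+u\rfloor$ jump at any one position, and $F(z)\ge\log_2(r/2)$. Since $n=r(r+1)$, the segment from $x$ to the minimizer $w$ crosses a barrier of order $\log n$.

Some convexity inequalities do hold with an error independent of $n$. The doubling argument in part (ii) below is standard for approximately midconvex functions, cf. [12].

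**Property 1.** Let $x\in P$, $y,w\in D$ and $0\le a\le1$. Then

(i) $F\big(\frac{x+w}2\big)\le\frac12\big(F(x)+f(w)+C\big)$;

(ii) $F(ay+(1-a)w)\le af(y)+(1-a)f(w)+C$.

**Proof.** (i) For $0\le u<1$ and $z=\lfloor x+u\rfloor$ we have

$$\Big\lfloor\frac{x+w}2+\frac u2\Big\rfloor=\Big\lfloor\frac{z+w}2\Big\rfloor,\qquad\Big\lfloor\frac{x+w}2+\frac{u+1}2\Big\rfloor=\Big\lceil\frac{z+w}2\Big\rceil.$$

Apply (1) to $z,w$ and integrate over $u$.

(ii) Let $\eta(a)=F(ay+(1-a)w)-af(y)-(1-a)f(w)$, which is bounded. Part (i) gives $2\eta(a)\le\eta(2a)+C$ for $a\le\frac12$. With $y$ in place of $w$, it gives $2\eta(a)\le\eta(2a-1)+C$ for $a\ge\frac12$. Hence $\sup\eta\le C$. ∎

**Lemma 1.** Fix $\theta\in\mathbb R^n$ and a partition of the coordinates into groups $I_1,\dots,I_k$. Say that $y\in\mathbb Z^n$ *has labels* $t_1,\dots,t_k$ if $y_i=\lfloor\theta_i+t_r\rfloor$ for all $r$ and all $i\in I_r$. Let $Y$ be a random point of $D$, each of whose values has labels in the real interval $[0,2]$. Then

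$$F(\mathbb EY)\le\mathbb Ef(Y)+\tfrac32kC.$$

**Proof.** By (3) we may assume that all probabilities are rational. Then $Y$ is uniform on a list of $M$ labelled points, with repetitions allowed.

An *exchange* replaces two entries by the floor and the ceiling of their midpoint. It keeps the list in $D$, preserves its sum, and raises the total value of $f$ by at most $C$. Suppose the two entries have labels $s\le t$ in some group.

- If $t-s\le1$, their coordinates in that group differ by 0 or 1. The floor gets label $s$ and the ceiling gets label $t$.
- If $1<t-s\le2$, their coordinates differ by 1 or 2. The floor gets label $t-1$ and the ceiling gets label $s+1$.

In both cases the new labels lie in $[s,t]$. So an exchange never enlarges the range of the labels in any group.

First treat the groups in turn. While the smallest label $s$ and the largest label $t$ of the current group satisfy $t-s>1$, exchange two entries that carry them. The new labels are within 1 of every point of $[s,t]$, so these entries are not used again for this group. After at most $kM/2$ exchanges in total, any two labels in the same group differ by at most 1.

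From now on an exchange replaces two label vectors by their componentwise minimum and maximum. With at most $k$ exchanges we collect the largest label of every group in one entry. Set that entry aside and repeat on the remaining list. After at most $kM$ further exchanges the list is a chain $z^1\le\dots\le z^M\le z^1+1$.

The mean of the chain is still $x=\mathbb EY$, and $\lfloor x+u\rfloor=z^l$ for $(l-1)/M\le u<l/M$. Thus $F(x)=\frac1M\sum_lf(z^l)$, and the claim follows. ∎

The error in Lemma 1 depends only on the number of groups. The paths constructed next need at most 36 groups, whatever $n$ and $N$ are.

### 2.2 Paths Toward a Minimizer

In this section we translate a minimizer of $f$ to the origin. Thus $f(0)=f^*$ and $P\subseteq[-N,N]^n$.

Let $1=a_0>a_1>\dots>a_L=\frac12$ be the fractions in $[\frac12,1]$ with denominator at most $N$. Note that $L\le N^2$.

**Definition 4.** For $a=a_l$ and $0\le v<1$, put

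$$g_{a,v}(j)=\tfrac12\lfloor2aj+v\rfloor\qquad(j\in\mathbb Z,\ |j|\le N),$$

and interpolate linearly between consecutive integers. Let $\mathcal G_l$ be the set of these functions. A *step map* is a function

$$\Theta=(1-\tau)g+\tau\tilde g,\qquad g\in\mathcal G_{l-1},\quad\tilde g\in\mathcal G_l,\quad0\le\tau\le1.$$

If $x$ has no integer coordinate, $J_\Theta(x)=\prod_{i=1}^n\Theta'(x_i)$ denotes the Jacobian of $x\mapsto\Theta(x)$.

If $a_l$ has denominator $q$, then $g_{a_l,v}$ depends only on $\lfloor qv\rfloor$, so $|\mathcal G_l|\le N$. The only member of $\mathcal G_0$ is the identity, and the only member of $\mathcal G_L$ is $x\mapsto x/2$.

On each unit interval $g_{a,v}$ has slope $\frac12$ or 1, and the mean slope over $v$ is $a$. So the slope is $\frac12$ with probability $2(1-a)$, and

$$\int_0^1\ln\frac1{J_{g_{a,v}}(x)}\,dv=2(1-a)\,n\ln2.\tag{4}$$

Every step map has slopes in $[\frac12,1]$. In particular it is injective, and $2^{-n}\le J_\Theta\le1$.

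For $x\in P$ and $g=g_{a,v}$, define a random point $Y_g$ as follows. Draw $u$ uniformly from $[0,1)$ and put $y=\lfloor x+u\rfloor$. Then choose, with equal probability, one of

$$\lfloor g(y)\rfloor=\Big\lfloor ay+\frac v2\Big\rfloor,\qquad\lceil g(y)\rceil=\Big\lfloor ay+\frac{v+1}2\Big\rfloor.$$

Both points lie in $D$, because $ay\in P$. Since $g(y)$ is half-integral and $g$ is linear between integers, $\mathbb EY_g=g(x)$. Write $\Phi_g(x)=\mathbb Ef(Y_g)$. By Property 1(ii),

$$\int_0^1\Phi_{g_{a,v}}(x)\,dv=\int_0^1F(a\lfloor x+u\rfloor)\,du\le aF(x)+(1-a)f^*+C.\tag{5}$$

**Lemma 2.** Let $\Theta=(1-\tau)g+\tau\tilde g$ be a step map, and let $x\in P$ have no integer coordinate. Then $|g-\tilde g|\le1$, $\Theta(x)\in P$, and

$$F(\Theta(x))\le(1-\tau)\Phi_g(x)+\tau\Phi_{\tilde g}(x)+54C.$$

**Proof.** Let $j$ be an integer with $|j|\le N$. No integer lies strictly between $a_{l-1}j$ and $a_lj$, since otherwise a fraction with denominator $|j|$ would lie strictly between $a_{l-1}$ and $a_l$. So both numbers lie in $[c_j,c_j+1]$ for some integer $c_j$. It follows that

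$$g(j),\ \tilde g(j)\in\{c_j,\ c_j+\tfrac12,\ c_j+1\},$$

and hence $|g-\tilde g|\le1$.

Let $Y$ be $Y_g$ with probability $1-\tau$ and $Y_{\tilde g}$ with probability $\tau$. Then $\Theta(x)=\mathbb EY\in P$. We check that Lemma 1 applies to $Y$.

For a coordinate $i$, put $j=\lfloor x_i\rfloor$ and $\theta_i=c_j+x_i-j$. Group the coordinates by the quadruple

$$\big(g(j)-c_j,\ \ g(j+1)-g(j),\ \ \tilde g(j)-c_j,\ \ \tilde g(j+1)-\tilde g(j)\big).$$

There are at most $3\cdot2\cdot3\cdot2=36$ groups.

Each value of $Y$ has the form $\phi(\lfloor x+u\rfloor)$, where $\phi$ is one of $\lfloor g\rfloor,\lceil g\rceil,\lfloor\tilde g\rfloor,\lceil\tilde g\rceil$. For fixed $\phi$, the numbers $\alpha=\phi(j)-c_j$ and $\beta=\phi(j+1)-\phi(j)$ belong to $\{0,1\}$ and depend only on the group of $i$. Moreover,

$$\phi(\lfloor x_i+u\rfloor)=c_j+\alpha+\beta\lfloor x_i-j+u\rfloor=\lfloor\theta_i+\alpha+\beta u\rfloor.$$

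So this value of $Y$ has the label $\alpha+\beta u\in[0,2]$ in that group. Lemma 1 with $k=36$ gives the inequality. ∎

**Lemma 3.** Let $x\in P$ have no integer coordinate, and let $0\le T\le(F(x)-f^*)/(2n)$. There are $g_l\in\mathcal G_l$, $0\le l\le L$, such that every step map $\Theta=(1-\tau)g_{l-1}+\tau g_l$ satisfies

$$F(\Theta(x))+T\ln\frac1{J_\Theta(x)}\le F(x)+55C.\tag{6}$$

**Proof.** Fix $a=a_l$. By (4) and (5), the mean of $\Phi_g(x)-T\ln J_g(x)$ over $g=g_{a,v}$ is at most

$$F(x)+C-(1-a)\big(F(x)-f^*-2nT\ln2\big)\le F(x)+C.$$

Let $g_l$ be the first member of $\mathcal G_l$, in a fixed order, with $\Phi_{g_l}(x)-T\ln J_{g_l}(x)\le F(x)+C$. This choice is measurable in $x$. By concavity of the logarithm,

$$\ln J_\Theta(x)\ge(1-\tau)\ln J_{g_{l-1}}(x)+\tau\ln J_{g_l}(x).$$

Together with Lemma 2 this gives (6). ∎

Lemma 3 provides a polygonal path in $P$ with vertices $x=g_0(x),g_1(x),\dots,g_L(x)=x/2$. Each side has $\ell_\infty$-length at most 1. The Jacobian term in (6) will limit how many such paths can pass through the same place.

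### 2.3 The Ameso Walk Procedure

We first remove the dependence on the size of $f$. Adding a quadratic to restore an exact inequality is the device used in [4] for set functions.

**Lemma 4.** In time $\mathrm{poly}(n,N)$ one can compute a system (2) for an Ameso set $D'\subseteq D$ that contains every minimizer of $f$ and on which $f\le f^*+C(n+1)^4N^2$.

**Proof.** Let $q(y)=\sum_{0\le i<j\le n}(y_i-y_j)^2$. For $y,z\in D$ put $d_{ij}=(y_i-z_i)-(y_j-z_j)$. Replacing $y,z$ by their rounded midpoints lowers $q(y)+q(z)$ by

$$\tfrac12\sum_{i<j}\big(d_{ij}^2-(d_{ij}\bmod2)\big).$$

This is at least 2 unless all $|d_{ij}|\le1$. In that case $y-z$ or $z-y$ is a 0–1 vector, and the rounded midpoints are $y$ and $z$ themselves. Hence $\psi=f+Cq/2$ is Ameso(0). Also $f\le\psi\le f+\Lambda$, where $\Lambda=Cn(n+1)N^2/4$.

Let $\psi^*=\min\psi$ and $S=\{y\in D:\psi(y)\le\psi^*+\Lambda\}$. The set $S$ contains every minimizer of $f$. By Fact B we can compute $b'_{ij}=\max_{y\in S}(y_i-y_j)$, by minimizing $\psi$ over each nonempty set $D\cap\{y_i-y_j\ge b\}$ with $b$ an integer and $|b|\le N$. Let $D'$ be the Ameso set defined by the $b'_{ij}$. Then $S\subseteq D'\subseteq D$.

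The function $\tilde\psi(y_0,\dots,y_n)=\psi(y_1-y_0,\dots,y_n-y_0)-\psi^*$ is nonnegative and submodular. So its value at the componentwise maximum or minimum of two points is at most the sum of its values at those points.

Let $y\in D'$ and $i\ne j$. Take a point of $S$ attaining $b'_{ij}$, and add a constant to all its $n+1$ coordinates so that coordinate $i$ becomes $y_i$. The resulting point $z^{ij}$ has $z^{ij}_j\le y_j$ and $\tilde\psi(z^{ij})\le\Lambda$. Then

$$y=\bigvee_{i=0}^n\ \bigwedge_{j\ne i}z^{ij}.$$

Therefore $f(y)\le\psi^*+n(n+1)\Lambda\le f^*+(n^2+n+1)\Lambda$, which implies the claim. ∎

Write $E=C+\delta$ with $\delta>0$. Replace $D$ by $D'$ and put $B=\delta+C(n+1)^4N^2$, so that $\max f-\min f\le B$.

If some difference $y_i-y_j$ is constant on $D$, one coordinate can be dropped without affecting (1). Such differences are found by a shortest path computation in (2). When none remains, either $D$ is a single point and we are done, or $P$ has an interior point. We assume the latter, and write $n$ for the remaining dimension. Set

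$$m=2n+1,\qquad h=\frac1{\lceil16mnB/\delta\rceil},\qquad\kappa=\Big(1+\frac{300C}\delta\Big)^m,\qquad\Gamma=\frac{700(n+1)^4N^6}{h^2}\,\kappa.$$

The hyperplanes $x_i-x_j\in h\mathbb Z$, $0\le i<j\le n$, cut $\mathbb R^n$ into simplices. Up to translation and a permutation of coordinates, each is $\{0\le x_1\le\dots\le x_n\le h\}$, of volume $V=h^n/n!$. Since $1/h$ is an integer, $P$ is a union of at most $n!(N/h)^n$ of them, which we call *cells*. Two cells are *adjacent* if they share a facet. The barycenter of a cell $\sigma$ is denoted by $x_\sigma$.

For a level $\lambda$ define

$$U(x)=\max\{F(x)-\lambda,\ \delta/8\},\qquad p(x)=U(x)^{-m},\qquad\pi_\sigma=p(x_\sigma).$$

By (3), for $x,x'\in P$,

$$\|x-x'\|_\infty\le2h\quad\Longrightarrow\quad|F(x)-F(x')|\le\frac\delta{8m}\ \text{ and }\ p(x)\le e\,p(x').\tag{7}$$

Call $\sigma$ *good* if $F(x_\sigma)\le\lambda+\delta/2$, and *bad* otherwise. By (7), for $x\in P$,

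$$\sigma\text{ bad and }\|x-x_\sigma\|_\infty\le2h\quad\Longrightarrow\quad U(x)=F(x)-\lambda\ge\frac{3\delta}8.\tag{8}$$

**Lemma 5.** Suppose $\lambda\ge f^*+C$. Every real function $\varphi$ on the cells that vanishes on the good cells satisfies

$$\sum_\sigma\pi_\sigma\varphi_\sigma^2\le\Gamma\sum_{\{\sigma,\sigma'\}}\min(\pi_\sigma,\pi_{\sigma'})\,(\varphi_\sigma-\varphi_{\sigma'})^2,$$

where the last sum runs over unordered pairs of adjacent cells.

**Proof.** Translate a minimizer to the origin. Regard $\varphi$ as a function defined almost everywhere on $P$, and let $A$ be the union of the bad cells.

*Paths.* For $x\in A$ with no integer coordinate, let $\gamma_x$ be the path of Lemma 3 with $T=U(x)/m$. This value of $T$ is allowed by (8), since $\lambda\ge f^*$ and $m\ge2n$.

For almost every $x$, no vertex of $\gamma_x$ lies on one of the cutting hyperplanes, and $\gamma_x$ meets no cell face of dimension at most $n-2$. The first assertion holds because each $g$ is bi-Lipschitz. For the second, fix $g$ and $\tilde g$. The map $(x,\tau)\mapsto((1-\tau)g(x)+\tau\tilde g(x),\tau)$ is bi-Lipschitz. So the points $x$ whose segment meets a given such face form a Lipschitz image of a set of dimension at most $n-1$, which is a null set. There are only finitely many maps and faces.

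Thus $\gamma_x$ passes through a sequence of adjacent cells. Along one side each $x_i-x_j$ changes by at most 2, so the sequence has at most $R=n(n+1)N^2/h$ steps. Stop it at the first good cell, if there is one, and erase loops. Let $\mathcal E_x$ be the set of adjacent pairs that remain. Each of them contains a bad cell, and

$$|\varphi(x)|\le|\varphi(x/2)|+\sum_{\{\sigma,\sigma'\}\in\mathcal E_x}|\varphi_\sigma-\varphi_{\sigma'}|.\tag{9}$$

*The endpoint.* If $x\in A$ and $\varphi(x/2)\ne0$, then $x/2\in A$. Property 1(i), (8) and $\lambda\ge f^*+C$ then give $U(x/2)\le U(x)/2$. Hence

$$\int_A\varphi(x/2)^2p(x)\,dx\le2^{-m}\int_A\varphi(x/2)^2p(x/2)\,dx\le2^{n-m}\int_A\varphi^2p\le\frac14\int_A\varphi^2p.$$

Take norms in $L^2(A,p\,dx)$ in (9), move the endpoint term to the left, and apply the Cauchy–Schwarz inequality to the sum. This gives

$$\int_A\varphi^2p\le4R\sum_{\{\sigma,\sigma'\}}\mu_{\sigma\sigma'}(\varphi_\sigma-\varphi_{\sigma'})^2,\qquad\mu_{\sigma\sigma'}=\int_{\{x\in A:\ \{\sigma,\sigma'\}\in\mathcal E_x\}}p(x)\,dx.\tag{10}$$

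*Congestion.* Fix an adjacent pair with $\sigma$ bad. Put $\rho=h/(2n(n+1))$, and let $\sigma^+$ be the set of points of $P$ within $\ell_\infty$-distance $\rho$ of $\sigma$. The barycentric coordinates of $\sigma$ are $(2/h)$-Lipschitz. So $\sigma^+$ lies in a copy of $\sigma$ dilated by $1+2(n+1)\rho/h=1+1/n$, and its volume is at most $eV$. By (7),

$$\int_{\sigma^+}p\le e^2V\pi_\sigma\le e^3V\min(\pi_\sigma,\pi_{\sigma'}).\tag{11}$$

Let $\mathcal F$ be the set of step maps whose parameter $\tau$ is a multiple of $\rho$. Then

$$|\mathcal F|\le N^4(1+1/\rho)\le3n(n+1)N^4/h.$$

The sides of $\gamma_x$ have length at most 1. So if $\gamma_x$ meets $\sigma$, some $\Theta\in\mathcal F$ satisfies both (6) and $\Theta(x)\in\sigma^+$. Put $s=\frac1m\ln(1/J_\Theta(x))$, so that $0\le s\le\ln2$. By (6) and (8),

$$U(\Theta(x))\le(1-s)U(x)+55C.$$

Using $e^s(1-s)\le1$, $e^s\le2$ and $U(x)\ge3\delta/8$, we obtain

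$$\frac{p(x)}{p(\Theta(x))J_\Theta(x)}=\Big(\frac{e^sU(\Theta(x))}{U(x)}\Big)^m\le\Big(1+\frac{110C}{U(x)}\Big)^m\le\kappa.$$

Each $\Theta$ is injective. Changing variables for each $\Theta\in\mathcal F$ therefore gives

$$\mu_{\sigma\sigma'}\le|\mathcal F|\,\kappa\int_{\sigma^+}p.\tag{12}$$

Finally, $V\pi_\sigma\le e\int_\sigma p$ for every cell, by (7). Combining this with (10)–(12) proves the lemma with the constant $4e^4R|\mathcal F|\kappa\le\Gamma$. ∎

The paths are used only in the analysis. The algorithm itself is a Metropolis walk on the cells. Put

$$W=n!\,(N/h)^n(8B/\delta)^m,\qquad t=\lceil2(n+1)\Gamma\ln(3W)\rceil.$$

| | **Ameso Walk Procedure (AWP)** |
|---|---|
| **Input** | An Ameso($C$) pair $(D,f)$ and an error $E=C+\delta$, with $\delta>0$. |
| **Step 1** | Apply Lemma 4 and drop coordinates as above. Choose $y^0\in D$ and a cell $\sigma_0$. |
| **Step 2** | For each level $\lambda=f(y^0)+C-k\delta/2$, $k=0,\dots,\lceil2B/\delta\rceil$, start at $\sigma=\sigma_0$, compute $\pi_\sigma$, and perform Step 3 $t$ times. |
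| **Step 3** | With probability $\frac12$ stay at $\sigma$. Otherwise choose one of its $n+1$ facets uniformly. If a cell $\sigma'$ lies across that facet, move to it with probability $\min(1,\pi_{\sigma'}/\pi_\sigma)$. |
| **Output** | The point of smallest value among those at which $f$ was evaluated. |

**Theorem 1.** For every $E>C$, the AWP attains error $E$ on all Ameso($C$) pairs with $D\subseteq\{0,\dots,N\}^n$ in time

$$\Big(\frac E{E-C}\Big)^{O(n)}\mathrm{poly}(n,N).$$

The implied constants are absolute. For $E\ge2C$ the time is $2^{O(nC/E)}\mathrm{poly}(n,N)$.

**Proof.** One of the levels in Step 2 satisfies $f^*+C\le\lambda\le f^*+C+\delta/2$. Consider the walk at that level. If it visits a good cell $\sigma$, then computing $F(x_\sigma)$ evaluates a point of value at most $\lambda+\delta/2\le f^*+E$. So we may assume that $\sigma_0$ is bad.

Let $\Pi$ be the transition matrix. For adjacent cells,

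$$\pi_\sigma\Pi_{\sigma\sigma'}=\frac{\min(\pi_\sigma,\pi_{\sigma'})}{2(n+1)}.$$

Thus $\Pi$ is self-adjoint for the inner product with weights $\pi$. It is positive semidefinite, because the walk stays put with probability at least $\frac12$. Lemma 5 says that

$$\langle\varphi,(I-\Pi)\varphi\rangle_\pi\ge\frac{\langle\varphi,\varphi\rangle_\pi}{2(n+1)\Gamma}$$

for every $\varphi$ supported on the bad cells. Hence the submatrix $\Pi_A$ of $\Pi$ on the bad cells has norm at most $1-1/(2(n+1)\Gamma)$.

Since $\delta/8\le U\le B$, we have $\sum_\sigma\pi_\sigma\le W\pi_{\sigma_0}$. The probability of visiting only bad cells is therefore

$$\frac{\langle\mathbf 1_{\sigma_0},\Pi_A^t\mathbf 1\rangle_\pi}{\pi_{\sigma_0}}\le\sqrt W\,e^{-t/(2(n+1)\Gamma)}\le\frac13.$$

The quantities $B/\delta$, $1/h$ and $\ln W$ are polynomially bounded in $n$, $N$ and $1+C/\delta$. So the time is $\kappa\cdot\mathrm{poly}(n,N,1+C/\delta)$. Now $\kappa\le(1+C/\delta)^{300m}$ and $1+C/\delta=E/(E-C)$, which gives the first bound. If $E\ge2C$, then $E/(E-C)\le e^{2C/E}$, which gives the second. ∎

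**Remark 1.** If $C$ and the values of $f$ are integers, the choice $E=C+\frac12$ gives error at most $C$ in time $(2C+1)^{O(n)}\mathrm{poly}(n,N)$.

### 2.4 Lower Bounds

We now show that neither the threshold $C$ nor the order $nC/E$ of the exponent can be improved. Both bounds count evaluations only.

**Theorem 2.** Let $D$ be any Ameso set and let $0\le E<C$. An algorithm that attains error $E$ for all Ameso($C$) functions on $D$, using at most $Q$ evaluations, has $Q\ge\frac23|D|-1$.

**Proof.** For $w\in D$ let $f_w(w)=-C$ and $f_w=0$ elsewhere. For $y\ne z$ the left side of (1) is nonnegative and the right side is nonpositive. For $y=z$ the inequality is trivial. So $f_w$ is Ameso($C$), and $w$ is the only acceptable output.

Fix the random choices of the algorithm and run it on the zero function. It evaluates or returns at most $Q+1$ points. If $w$ is none of them, the run on $f_w$ is identical and fails. For uniform $w$, the success probability is thus at most $(Q+1)/|D|$. ∎

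**Theorem 3.** Let $E\ge C$, $K=\lceil5E/C\rceil$ and $D=\{-K,\dots,K\}^n$, a box of side $2K\le12E/C$. An algorithm that attains error $E$ for all Ameso($C$) functions on $D$, using at most $Q$ evaluations, has

$$Q\ge\tfrac23\,e^{nC/(13E)}-1.$$

**Proof.** Note that $5\le K\le6E/C$. We use the inner product $\langle y,z\rangle=\frac1n\sum_iy_iz_i$ and its norm. For $s\in\{-1,1\}^n$ and $y$ in the real cube $[-K,K]^n$, put

$$d(y)=\|y-2Ks\|,\qquad G(y)=\|y\|^2-\max\{0,\ 2K+1-d(y)\}^2.$$

On the cube $d\ge K$, so $G$ is continuously differentiable there. Where $d\le2K+1$, it equals an affine function plus $2(2K+1)d$. Elsewhere it equals $\|y\|^2$. The second derivative of $d$ in a direction $\zeta$ lies between 0 and $\|\zeta\|^2/K$. So on both pieces the second derivative of $G$ lies between 0 and $5\|\zeta\|^2$. Thus $G$ is convex, and

$$G(x+\zeta)+G(x-\zeta)\le2G(x)+5\|\zeta\|^2.$$

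Rounded midpoints have the form $x\pm\zeta$, with $x$ the true midpoint and $\|\zeta\|\le\frac12$. Hence $G$ is Ameso($\frac54$) on $D$.

Let $Z_s=\{y:d(y)<2K-1\}$. Define $f_s=G$ on $Z_s$ and $f_s(y)=\|y\|^2$ elsewhere. Then $G\le f_s\le G+4$, so $f_s$ is Ameso(10) and $\frac C{10}f_s$ is Ameso($C$). We have $f_s(Ks)=-(2K+1)$, while $f_s\ge0$ outside $Z_s$. Since $(2K+1)C/10>E$, every acceptable output for $\frac C{10}f_s$ lies in $Z_s$.

Fix $y$ and draw $s$ uniformly. If $y\in Z_s$, then

$$4K\langle y,s\rangle>\|y\|^2+4K-1\ge2\|y\|\sqrt{4K-1}.$$

Hoeffding's inequality gives $\Pr[\langle y,s\rangle>r\|y\|]\le e^{-nr^2/2}$ for $r>0$. Therefore

$$\Pr[y\in Z_s]\le\exp\Big(-\frac{n(4K-1)}{8K^2}\Big)\le\exp\Big(-\frac{19n}{40K}\Big)\le e^{-nC/(13E)}.$$

Fix the random choices of the algorithm and run it on $\frac C{10}\|y\|^2$. If none of the at most $Q+1$ points evaluated or returned lies in $Z_s$, the run on $\frac C{10}f_s$ is identical and fails. The average success probability is thus at most $(Q+1)e^{-nC/(13E)}$. ∎

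**Corollary 1.** Consider Ameso($C$) pairs with $D\subseteq\{0,\dots,N\}^n$, where $n\le N\le\mathrm{poly}(n)$ and $n$ is large. For each fixed $\varepsilon>0$, error $\varepsilon nC/\log n$ can be attained in polynomial time. No algorithm with polynomially many evaluations attains error $o(nC/\log n)$.

**Proof.** The first statement follows from Theorem 1. For the second, let $E=o(nC/\log n)$ and apply Theorem 3 with error $\max\{E,C\}$. For large $n$ the box has side at most $n$, and the bound is superpolynomial. ∎

## 3. Two Applications

The first application is exact minimization, the task of the ARP. We keep the ARP's idea of fixing one coordinate at a time, and use the AWP to decide which conditional domains to open.

**Theorem 4.** Let $(D,f)$ be an Ameso($C$) pair with $D\subseteq\{0,\dots,N\}^n$. Let $E>C$, and let $M_E$ be the number of points with $f(y)\le f^*+E$. There is an algorithm, which does not need to know $M_E$, that with probability at least $2/3$ stops with an exact minimizer within time

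$$M_E\Big(\frac E{E-C}\Big)^{O(n)}\mathrm{poly}(n,N).$$

**Proof.** A *node* is a nonempty subset of $D$ obtained by fixing the first $k$ coordinates, $0\le k\le n$. The nodes are Ameso sets, and they form a tree with at most $2(N+1)^n$ vertices. Its leaves are the points of $D$.

When a node is generated, run the AWP on it $O(n\log N)$ times and record the best value $\nu$. With probability at least $2/3$, every recorded value is within $E$ of the minimum on its node. Assume this.

Generate the root. Call a generated node *open* if it is not a leaf and its children have not been generated. Repeatedly take an open node with least $\nu$. Stop if there is none, or if $\nu-E$ is at least the best value found. Otherwise generate its at most $N+1$ children.

Every point of $D$ is a generated leaf or lies in an open node. So the best point found at termination is a minimizer.

Suppose a node with value $\nu$ is expanded. If a minimizer has already been found, the stopping rule gives $\nu<f^*+E$. If not, some open node contains a minimizer and has recorded value at most $f^*+E$, so again $\nu\le f^*+E$. Every expanded node therefore contains one of the $M_E$ points, and at most $nM_E$ nodes are expanded. ∎

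For $E<C$, a small value of $M_E$ does not help: the functions in Theorem 2 have $M_E=1$.

The second application removes the dependence on $N$ for bounded functions on boxes, and allows continuous variables.

**Theorem 5.** Let $X$ be a product of $n$ bounded intervals, each an interval of integers or a closed interval of reals. Let $f:X\to\mathbb R$ satisfy (1), with rounding applied only in the integer coordinates. Suppose a bound $B\ge\sup f-\inf f$ is given. For $E\ge5C$, a point with $f(y)\le\inf f+E$ can be found with probability at least $2/3$ in time

$$2^{O(nC/E)}\,\mathrm{poly}(n,1+B/E),$$

independently of the side lengths.

**Proof.** Put $\varepsilon=E/(30n)$, and let $q\ge2$ be the least power of two with $B/q\le\varepsilon$. Suppose $y,y+q\zeta\in X$ and $\zeta$ is integral in the integer coordinates. For $1\le j\le\log_2q$, inequality (1) gives

$$f(y+2^{j-1}\zeta)-f(y)\le\tfrac12\big(f(y+2^j\zeta)-f(y)+C\big).$$

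Iterating, we obtain

$$f(y+\zeta)\le f(y)+C+\varepsilon.\tag{13}$$

Let side $i$ have endpoints 0 and $N_i>0$. Call it *short* if it is an integer side with $N_i\le8q^2$, and *long* otherwise. On a short side keep every point. On a long side put $h_i=N_i/(4q^2)$, rounded down if the side is an integer side, and keep the multiples of $h_i$ in $[qh_i,N_i-qh_i]$. Number the kept points of each side consecutively. The resulting grid becomes an integer box with sides at most $8q^2$.

Let $y\in X$ and let $y+\zeta$ be a nearest grid point. On a long side there are two cases.

- If $y_i$ lies between the first and last kept points, then $|\zeta_i|\le h_i$, so $y_i+q\zeta_i\in[0,N_i]$.
- Otherwise $y_i$ is within $(q+1)h_i$ of an endpoint, and $\zeta_i$ points inward with $|\zeta_i|\le(q+1)h_i$. Since $(q+1)^2h_i\le N_i$, again $y_i+q\zeta_i\in[0,N_i]$.

By (13), the minimum on the grid is at most $\inf f+C+\varepsilon$.

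Now take two grid points. Their rounded midpoints in $X$ lie between the first and last kept points on every side. Their rounded midpoints in the numbering of the grid differ from these by at most $h_i$ on long sides, and not at all on short sides. Applying (13) to both midpoints shows that $f$ is Ameso($C'$) on the grid, with $C'=3C+2\varepsilon$.

Apply Theorem 1 on the grid with error $C'+\delta$, where $\delta=E-4C-3\varepsilon\ge E/10$. The total error is at most $C+\varepsilon+C'+\delta=E$. Since $C'/\delta\le30C/E+1/n$, the time is as stated. ∎

**Remark 2.** On a real cube, (1) is approximate midpoint convexity, and a function within $\Delta$ of a convex one satisfies it with $C=4\Delta$. The functions $\frac C{10}f_s$ of Theorem 3 are defined on the real cube, lie within $C/5$ of convex functions, and have $B/E=O(E/C)$. The proof of that theorem allows real queries. So on cubes, when $B/E$ is polynomial in $n$, the error attainable in polynomial time has exact order $nC/\log n$ under the first hypothesis and $n\Delta/\log n$ under the second. In this setting no logarithmic gap of the kind left between [2] and [9] remains.

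## 4. Conclusions

For Ameso($C$) problems in $\{0,\dots,N\}^n$ with an evaluation oracle, we have shown the following.

1. The constant $C$ is the threshold for avoiding enumeration. Any smaller error requires about two thirds of the domain, and any fixed larger multiple of $C$ is attainable in time $2^{O(n)}\mathrm{poly}(N)$ (Theorems 1 and 2).
2. For $E\ge2C$ and $N\ge12E/C$, the cost of error $E$ is $2^{\Theta(nC/E)}$ up to factors polynomial in $n$ and $N$ (Theorems 1 and 3).
3. For $E>C$, exact minimization costs at most the bound of Theorem 1 times the number of points within $E$ of the optimum, up to a polynomial factor (Theorem 4).

Three questions remain. Theorem 1 is polynomial in $N$ and Theorem 5 is polynomial in $B/E$; we do not know whether both dependences can be made logarithmic at once. As $E$ decreases to $C$, our upper bound grows while our lower bound stays at $2^{\Omega(n)}$. Finally, Theorem 3 does not cover boxes with sides much shorter than $E/C$, where Theorem 1 need not be optimal.
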